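# When Does Policy Gradient Find the Optimal Decision List?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the actions available at a state of an MDP are random, it is optimal to rank the actions and take the first available one. The natural way to learn such a ranking by policy gradient is to keep one logit per state-action pair and mask unavailable actions in the softmax. We ask whether this finds an optimal policy, as it does without masks. It need not: with one state and exact gradients, the value can stay below $\varepsilon$ forever while the optimum exceeds $1-\varepsilon$. We characterize the availability distributions that guarantee global convergence for every MDP, every initialization and all small, possibly action-dependent, step sizes. The condition depends only on the support, and independent availability satisfies it. With a common step size, failure is possible with five actions and impossible with four. Under independence and without ties, we also obtain the exact asymptotic error, to which a state with $m$ actions can contribute $(m^3-m)/(12\eta t)$ after $t$ steps of size $\eta$.

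## 1 Introduction

In many applications of reinforcement learning, the agent does not control which actions it is offered. Items go out of stock, advertisers exhaust their budgets, and roads close. Boutilier et al. [4] model this with *stochastic action set MDPs (SAS-MDPs)*, in which a fresh set of available actions is drawn at each visit to a state. They show that a *decision list (DL)* is optimal: one ranking of the actions per state serves all of the exponentially many possible sets.

A decision list has a standard smooth counterpart. One keeps a logit for each state-action pair and applies the softmax to the available actions only, a practice known as action masking [6]. These policies approximate every DL arbitrarily well, so nothing is lost in representation. When all actions are always available, gradient ascent on the logits converges to an optimal policy [1]. It is tempting to assume that random masks do not change this. To our knowledge the assumption has not been examined, and it is false.

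In this work, we: (a) determine exactly which availability distributions guarantee global convergence for all small step sizes; (b) show that the usual algorithm, with one step size and a uniform initial policy, can lose almost the entire value, and find the smallest number of actions with which it can fail; and (c) compute its exact asymptotic error when actions are available independently.

The failure has a simple cause. Gradient ascent separates the logits of two competing actions by about $\log t$. Random masks create chains of such competitions, along which the separations add up. Two wrongly ordered actions can then drift apart so quickly that the total gradient available to correct them is finite. Independent availability rules this out, because actions that are adjacent in the relevant part of the ranking always have a chance to compete directly.

## 2 Policy Gradient with Stochastic Action Sets

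We first define the model and the algorithm, then illustrate the difficulty and discuss earlier work.

### 2.1 The Model and the Algorithm

A SAS-MDP [4] has a finite state set $S$, a set $B$ of $m$ actions, rewards $r^k_s\in[0,1]$, transition probabilities $p^k_{s,s'}$ and a discount factor $\gamma\in[0,1)$. At each visit to $s$, a nonempty set $A\subseteq B$ is drawn from a distribution $P_s$, independently of the past, and the agent chooses from $A$. The optimal value function of the *compressed MDP*, which averages over $A$, is the unique solution of

$$V^*(s)=\mathbb E_{A\sim P_s}\max_{k\in A}Q^*(s,k),\qquad Q^*(s,k)=r^k_s+\gamma\sum_{s'}p^k_{s,s'}V^*(s').\tag{1}$$

The *product distribution assumption (PDA)* says that actions are available independently. To exclude the empty set, we either have an always-available action or condition on $A\neq\emptyset$.

The *masked softmax policy* with logits $\theta\in\mathbb R^{S\times B}$ chooses $k\in A$ at $s$ with probability

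$$\pi_A(k)=e^{\theta_{s,k}}\Big/\sum_{j\in A}e^{\theta_{s,j}}.$$

Let $V^\theta$ and $Q^\theta$ be its value functions. Fix an initial distribution with all $\alpha_s>0$, and put $J(\theta)=\sum_s\alpha_sV^\theta(s)$ and $J^*=\sum_s\alpha_sV^*(s)$. *Policy gradient (PG)* is the iteration

$$\theta^{t+1}_{s,k}=\theta^t_{s,k}+\eta_{s,k}\,\frac{\partial J}{\partial\theta_{s,k}}(\theta^t),\qquad 0<\eta_{s,k}\le(1-\gamma)^2.$$

Unequal step sizes amount to rescaling individual parameters. We call the algorithm *plain PG* when all step sizes equal one number $\eta$.

We usually fix a state and omit $s$ and $t$. We write $Q_i=Q^{\theta^t}(s,i)$ and $\Delta x=x^{t+1}-x^t$. Constants in asymptotic notation may depend on the instance, the step sizes and $\theta^0$.

Let $d\in[\alpha_s,1/(1-\gamma)]$ be the expected discounted number of visits to $s$. The policy gradient formula for SAS-MDPs [5] gives $\partial J/\partial\theta_i=\sum_{j\ne i}f_{ij}$, where

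$$f_{ij}=d\,w_{ij}(Q_i-Q_j),\qquad w_{ij}=\sum_{A\ni i,j}P_s(A)\pi_A(i)\pi_A(j).\tag{2}$$

Since $f_{ij}=-f_{ji}$, every $W\subseteq B$ satisfies

$$\sum_{i\in W}\Delta\theta_i/\eta_i=\sum_{i\in W,\ j\notin W}f_{ij}.\tag{3}$$

The bound on the step sizes gives $\eta_i|f_{ij}|\le w_{ij}$. Consequently,

$$|\Delta\theta_i|\le\sum_{A\ni i}P_s(A)\pi_A(i)(1-\pi_A(i))\le\tfrac14.\tag{4}$$

In particular, $\Delta e^{\pm\theta_i}$ equals $\pm e^{\pm\theta_i}\Delta\theta_i$ up to a factor in $[\frac12,2]$.

### 2.2 Example

Take one state, $\gamma=0$ and $m\ge5$. For $0<\beta<1/10$, the available sets are as follows.

| Set | $A_1=\{1,2\}$ | $A_2=\{2,3\}$ | $A_3=\{3,4\}$ | $A_4=\{4,\dots,m\}$ |
|---|---|---|---|---|
| Probability | $3\beta$ | $4\beta$ | $3\beta$ | $1-10\beta$ |

The rewards $r_1>r_2>r_3>r_4>0$ are evenly spaced with gap $\zeta$, and all other rewards are zero. It is optimal to take the available action of smallest index.

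Informally, suppose the gradient contributed by $A_4$ is initially small. Each of the three pairs drives a logit difference up to about $\log t$, without changing $\theta_1+\dots+\theta_4$. Hence $\theta_4\approx-\frac32\log t$, while the logits of the worthless actions stay near zero. Action 4 is then chosen from $A_4$ with probability of order $t^{-3/2}$. This is summable, so the gradient from $A_4$ never repairs the order. Theorem 2 makes this precise.

### 2.3 Related Work

Two lines of work are closest to ours. The first concerns policy gradient with changing action sets. Chandak et al. [5] derive policy gradient methods for SAS-MDPs and prove that the gradient tends to zero almost surely. This does not settle optimality, since the gradient vanishes near every DL. Huang and Ontañón [6] show that masking yields a valid policy gradient. Zabounidis et al. [14] show that, *without* masking, shared features can suppress valid actions.

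The second line concerns global convergence with fixed action sets. Agarwal et al. [1] prove it for tabular softmax PG, Mei et al. [10] obtain the rate $O(1/t)$, and Liu et al. [9] allow any constant step size. The constants can be exponentially large [7]. These results apply to a SAS-MDP if the available set is embedded in the state and every pair $(s,A)$ gets its own logits, which takes exponentially many parameters. They do not cover logits shared across sets. For bandits with linear features, Mei et al. [11] and Lin et al. [8] study conditions for convergence, and [8] shows that PG can fail even with realizable rewards. Those failures involve fewer features than actions. Here every action has its own parameter, and the obstruction comes from availability alone.

Our proofs borrow several ideas. The monotonicity argument in Lemma 1 follows [1], and the last step of Lemma 2 follows [10]. Tracking $e^{-\theta_i}$, as we do in Section 4, also appears in an analysis of unmasked bandit gradient flow [3]. Writing the iterates as a maximum-margin vector times $\log t$ plus a bounded term is due to Soudry et al. [12], for separable classification. The digraphs of Section 5 are the acyclic orientations that index vertices of hypergraphic polytopes [2].

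## 3 Two Classes of Availability Distributions

Let $\mathcal F_s$ be the family of sets that have positive probability under $P_s$ and contain at least two actions. Singletons offer no choice and do not contribute to (2). Two actions *co-occur* if some member of $\mathcal F_s$ contains both. The connected components of this relation split $\mathcal F_s$ into *components*.

Let $\mathcal F$ be a component, with ground set $K=\bigcup\mathcal F$.

- $\mathcal F$ is **insertable** if, for every $A\in\mathcal F$ and all distinct $i,j\in K$, some $A'\in\mathcal F$ satisfies $\{i,j\}\subseteq A'\subseteq A\cup\{i,j\}$.
- $\mathcal F$ is a **fan** if, for some nonempty $D\subsetneq K$, it consists of the sets $D\cup\{i\}$ for $i\in K\setminus D$, together with $D$ itself when $|D|\ge2$.

A distribution is **regular** if each of its components is insertable or a fan.

PDA distributions are regular, since we can take $A'=A\cup\{i,j\}$. So are distributions with full support, uniformly random subsets of a fixed size, and deterministic action sets. A fan is a fixed menu with at most one extra offer. The example of Section 2.2 is irregular, as is the nested family $\{1,2\}\subset\{1,2,3\}\subset\{1,2,3,4\}$.

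**Theorem 1.**

(a) *If every $P_s$ is regular, then PG satisfies $V^{\theta^t}\to V^*$ and $J^*-J(\theta^t)=O(1/t)$, for every $\theta^0$ and all step sizes in $(0,(1-\gamma)^2]$.*

(b) *Let $P$ be any irregular distribution. There are a one-state SAS-MDP with $\gamma=0$ and availability distribution $P$, a vector $\eta\in(0,1]^B$, and a nonempty open set of initial logits, from which PG with step sizes $\kappa\eta$ has $\lim_tJ(\theta^t)<J^*$ for every $\kappa\in(0,1]$.*

Part (a) allows ties among Q-values. We prove it in Section 4, and part (b) in Section 5.

## 4 Convergence for Regular Distributions

We first reduce optimality to a statement about the order of the logits. We then verify that statement for insertable families and fans.

### 4.1 Monotone Improvement

The two lemmas here hold for arbitrary availability distributions.

**Lemma 1.** *The values $V^{\theta^t}$ increase to a limit $V^\infty$, and $\Delta J=\Omega(\|\nabla J\|^2)$. At each state, the limits $q_i=\lim_tQ_i$ exist, and*

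$$\sum_{i,j:\ q_i\ne q_j}w_{ij}=O(\|\nabla J\|)\to0.$$

**Proof.** Freeze the current Q-values at $s$, and view $F=\sum_AP_s(A)\sum_k\pi_A(k)Q_k$ as a function of the logits at $s$. Its second derivative in a direction $u$ is

$$\sum_AP_s(A)\,\mathbb E_{k\sim\pi_A}\big[(Q_k-\mathbb E_{\pi_A}Q)(u_k-\mathbb E_{\pi_A}u)^2\big],$$

which is at most $\|u\|^2/(1-\gamma)$ in absolute value. The step has coordinates $\eta_id\,\partial_iF$, and $\eta_id\le1-\gamma$. It therefore increases $F$ by at least $\frac12\sum_i\eta_id(\partial_iF)^2$.

Thus one backup of $V^{\theta^t}$ under the new policy improves each state by this amount. Policy backups are monotone, so $V^{\theta^{t+1}}$ improves by at least as much. Since values are bounded, they converge and $\nabla J\to0$. The last claim follows from

$$\sum_iQ_i\,\partial J/\partial\theta_i=d\sum_{i<j}w_{ij}(Q_i-Q_j)^2.\qquad∎$$

We call $q_i$ the *level* of action $i$. A set $A\in\mathcal F_s$ is *sorted* if, for all large $t$, every action of maximal logit in $A$ has maximal level in $A$.

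**Lemma 2.** *If all members of every $\mathcal F_s$ are sorted, then $V^\infty=V^*$ and $J^*-J(\theta^t)=O(1/t)$.*

**Proof.** An action of maximal logit in $A$ has probability at least $1/m$. So, for large $t$,

$$\mathrm{gap}(s):=\sum_AP_s(A)\sum_{j\in A}\pi_A(j)\big(\max_{i\in A}q_i-q_j\big)\le\frac m{1-\gamma}\sum_{q_i\ne q_j}w_{ij}=O(\|\nabla J\|).$$

Letting $t\to\infty$ shows that $V^\infty$ solves (1). Hence $V^\infty=V^*$ and $q=Q^*(s,\cdot)$.

It follows that $\mathrm{gap}(s)$ is the difference between $V^*(s)$ and its backup under the current policy. Summing along trajectories gives $\delta_t:=J^*-J(\theta^t)=\sum_sd(s)\,\mathrm{gap}(s)=O(\|\nabla J\|)$. Lemma 1 now yields $\delta_{t+1}\le\delta_t-\Omega(\delta_t^2)$, so $\delta_t=O(1/t)$. ∎

### 4.2 Proof of Theorem 1(a)

Fix a state and a component $\mathcal F$ with ground set $K$. We show that all members of $\mathcal F$ are sorted. We may assume that $K$ contains at least two levels. By (3), the sum $\sum_{i\in K}\theta_i/\eta_i$ is conserved.

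**Step 1: a threshold determines the weights.** If $\mathcal F$ is insertable, put $h=\min_{A\in\mathcal F}\max_{k\in A}\theta_k$, and let the *pivot* $p$ be an action of maximal logit in a minimizing set. Otherwise $\mathcal F$ is a fan. Then put $h=\max_{k\in D}\theta_k$, attained by a pivot $p\in D$. Write $z_i=\theta_i-h$. For co-occurring actions,

$$w_{ij}=\Theta\big(\exp(z_i+z_j-2\max\{z_i,z_j,0\})\big).\tag{5}$$

For the upper bound, every member containing $i$ and $j$ has maximal logit at least $\max\{\theta_i,\theta_j,h\}$. For the lower bound, some such member attains this value. In an insertable family, insert $i,j$ into a minimizing set. In a fan, take $D\cup\{i,j\}$.

The pivot co-occurs with every other action, and $w_{ip}=\Theta(e^{-|z_i|})$. By (4), each $z_i$ moves by at most $1/2$ per step. So whenever the pivot changes, the weight between the old and new pivots is $\Omega(1)$. By Lemma 1, the level of the pivot is therefore eventually a constant $\bar q$, and $|z_i|\to\infty$ whenever $q_i\ne\bar q$. Since increments are bounded, $K$ is partitioned into

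$$Z=\{i:q_i=\bar q\},\qquad U=\{i\notin Z:z_i\to+\infty\},\qquad N=\{i\notin Z:z_i\to-\infty\}.$$

As $U\cup N\ne\emptyset$, the logits in $K$ are unbounded. By conservation, they are neither bounded above nor bounded below.

**Step 2: every action in $N$ has level below $\bar q$.** By (4), $|\Delta\theta_j|\le e^{z_j}$, so $|\Delta e^{-\theta_j}|\le2e^{-h}$ for all $j\in K$. The logits are not bounded below, and hence

$$\sum_te^{-h^t}=\infty.\tag{6}$$

Suppose $i\in N$ and $q_i>\bar q$. For large $t$, the terms $f_{ij}$ with $j\in Z$ are nonnegative, and $f_{ip}=\Omega(e^{z_i})$. For $j\in U\cup N$, (5) gives $w_{ij}=O(e^{z_i-|z_j|})=o(e^{z_i})$. Thus $\Delta\theta_i=\Omega(e^{z_i})$, so $\Delta e^{-\theta_i}\le-\Omega(e^{-h})$. By (6), the positive quantity $e^{-\theta_i}$ would become negative, a contradiction.

**Step 3: insertable families.** Here all pairs co-occur. If $i,j\in U\cup Z$ have different levels, one of them lies in $U$, so $w_{ij}=\Theta(e^{-|\theta_i-\theta_j|})$. Therefore $\theta_i-\theta_j$ tends to $+\infty$ or to $-\infty$.

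Sort $U\cup Z$ by decreasing logit, and divide it into maximal runs $R_1,\dots,R_L$ of equal level. For large $t$ these sets do not depend on $t$, and the gaps between consecutive runs diverge. The pivot lies below all of $U$, so it belongs to $R_L$. We claim that the levels of the runs decrease.

Fix $l<L$, and put $W=R_1\cup\dots\cup R_l$ and $g=\min_{R_l}\theta-\max_{R_{l+1}}\theta$. For $i\in W$ and $j\in K\setminus W$, (5) gives $w_{ij}=\Theta(e^{\theta_j-\theta_i})$. Some pair in $R_l\times R_{l+1}$ has weight $\Theta(e^{-g})$. Every crossing pair outside $R_l\times R_{l+1}$ has weight $o(e^{-g})$. For $j\in N$, this uses $\max_{R_{l+1}}z\ge0$ and $z_j\to-\infty$.

If $R_l$ had a lower level than $R_{l+1}$, then (3) would make $\sum_{i\in W}\theta_i/\eta_i$ eventually decreasing. But every logit in $W$ exceeds every logit in $K\setminus W$ by at least $g\to\infty$. By conservation, this sum tends to $+\infty$. This proves the claim.

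An action of maximal logit in $A\in\mathcal F$ has $z\ge0$, so for large $t$ it lies in some run. Every other action of $A$ lies in that run, in a later run, or in $N$. By the claim and Step 2, $A$ is sorted.

**Step 4: fans.** Here $U\subseteq K\setminus D$. Suppose $i\in U$ has $q_i<\bar q$. It co-occurs only with actions of $D\subseteq Z\cup N$. For large $t$, the terms $f_{ij}$ with $j\in Z$ are nonpositive, $f_{ip}\le-\Omega(e^{-z_i})$, and the terms with $j\in N$ are $o(e^{-z_i})$. Hence $\Delta e^{\theta_i}\le-\Omega(e^h)$, which forces $\sum_te^{h^t}<\infty$.

In particular, the logits in $D$ are bounded above. For $j\in K\setminus D$, (4) gives $|\Delta\theta_j|\le me^{-z_j}$, so $|\Delta e^{\theta_j}|\le2me^h$. These logits are bounded above too, contradicting Step 1.

So every action in $U$ has level above $\bar q$. A member of $\mathcal F$ contains at most one such action, which eventually has its maximal logit. If it contains none, its maximal logit is eventually attained only in $Z$. By Step 2 it is sorted in both cases.

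Lemma 2 completes the proof. ∎

## 5 Failure for Irregular Distributions

We now prove Theorem 1(b). With one state and $\gamma=0$, we have $Q=r$ and $d=1$, so components evolve independently. It suffices to consider one component $\mathcal F$, with ground set $K$, that is neither insertable nor a fan. We find a DL containing a comparison that the other comparisons sustain on their own. We then choose rewards that make this comparison wrong.

### 5.1 The Graph of a Decision List

Let $\sigma$ be an ordering of $K$. Draw an *arc* $i\to j$ if some member of $\mathcal F$ contains $j\ne i$ and has $i$ as its first action. This digraph is acyclic, and connected when directions are ignored. Write $i\succ j$ if there is a directed path from $i$ to $j$. An arc is a *cover* if there is no longer directed path between its ends.

If the covers form an undirected tree, assign integer *heights* $\ell$ with $\ell(i)-\ell(j)=1$ on each cover $i\to j$. We call $\sigma$ *simple* if its covers form a tree and $\ell(i)>\ell(j)$ implies $i\succ j$.

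**Lemma 3.** *If every ordering is simple, then $\mathcal F$ is insertable or a fan.*

**Proof.** In a simple ordering, heights are nonincreasing along the list, and consecutive heights are completely joined by covers. A tree has no 4-cycle, so each intermediate height holds one action. Thus two incomparable actions are both at the top height or both at the bottom height. Note also that neighbours in the list are comparable only if an arc joins them, and that the first action of a member is never at the bottom height.

*Case 1: all pairs co-occur.* The first action in any list is then alone at the top. Given $A,i,j$, list the actions outside $A\cup\{i,j\}$, then $i$, then $j$, then the rest. If $i\to j$ were not an arc, then $i$ and $j$ would be at the bottom. So would all of $A$, which is impossible. The member that witnesses $i\to j$ is the set $A'$ required for insertability.

*Case 2: some $i,i'$ do not co-occur.* In a list starting with $i,i'$, both are at the top. An action at the next height co-occurs with both.

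Now let $x,y$ be any pair that does not co-occur, and let $k$ co-occur with both. In a list starting with $k,x,y$, the actions $x,y$ are incomparable and below $k$. Hence all actions except $k$ are at the bottom, and every member of $\mathcal F$ contains $k$.

It follows that $D=\bigcap\mathcal F$ is nonempty and that co-occurrence is an equivalence relation on $K\setminus D$. It has at least two classes, those of $i$ and $i'$. Suppose a class contains distinct actions $x,y$, and let $z$ lie in another class. In a list starting with $x,y,z$, action $y$ is below the top. But $z$ has no incoming arc and so is at the top. This contradicts the monotonicity of heights.

So each member has at most one action outside $D$. Thus $\mathcal F$ consists of all sets $D\cup\{x\}$ with $x\notin D$, and possibly $D$. If $|D|\ge2$ and $D\notin\mathcal F$, list $K\setminus D$ first. The covers then form a complete bipartite graph containing a 4-cycle, a contradiction. Hence $\mathcal F$ is a fan. ∎

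### 5.2 Traps

For an arc $e=(i\to j)$, let $a_e\in\mathbb R^K$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Put $H=\operatorname{diag}(\eta)$.

A *trap* for $\eta$ consists of an ordering $\sigma$, a cover $v\to u$, a vector $c\in\mathbb R^K$, and a forest $E_0$ of arcs that omits $v\to u$, such that:

- **(T1)** $\langle a_e,c\rangle\ge1$ for every arc, with equality on $E_0$. Arcs with equality are called *tight*.
- **(T2)** $c=H\sum_{e\in E_0}\lambda_ea_e$ for some $\lambda_e>0$.
- **(T3)** The ends of each tight arc lie in the same tree of $E_0$. Isolated actions count as trees.

**Lemma 4.** *If $\sigma$ is not simple, it is part of a trap for some $\eta\in(0,1]^K$.*

**Proof.** Choose numbers $\mu_i=1/\eta_i\ge1$ that are algebraically independent over $\mathbb Q$. Such choices are dense in $[1,\infty)^K$. Let $c$ minimize $\frac12\sum_i\mu_ic_i^2$ subject to $\langle a_e,c\rangle\ge1$ for all covers. The problem is feasible by acyclicity. Every other arc spans at least two covers, so it has $\langle a_e,c\rangle\ge2$.

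The optimality conditions express $H^{-1}c$ as a nonnegative combination of the vectors $a_e$ of tight covers. By Carathéodory's theorem, those with positive coefficients can be taken linearly independent. They then form a forest $E_0$ satisfying (T1) and (T2).

On each tree $T$ of $E_0$, we have $\sum_{k\in T}\mu_kc_k=0$, and all differences of entries of $c$ are integers. Suppose a tight arc $i\to j$ joined distinct trees $T,T'$. Then

$$\sum_{k\in T,\ l\in T'}(c_k-c_l)\mu_k\mu_l=0$$

would be a polynomial relation with integer coefficients, in which $\mu_i\mu_j$ has coefficient 1. This contradicts algebraic independence and proves (T3).

It remains to find a cover outside $E_0$. One exists if the covers contain an undirected cycle. Otherwise they form a tree, and there are $x,y$ with $\ell(x)>\ell(y)$ but $x\not\succ y$. The tree path from $x$ to $y$ traverses some cover $e$ backwards. Delete $e$, and let $W$ be the side containing its tail, so that $y\in W$ and $x\notin W$.

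If $E_0$ were the whole tree, $c$ would equal $\ell$ minus its $\mu$-weighted mean. By (T2), $\lambda_e=\sum_{k\in W}\mu_kc_k$. This has the same sign as the weighted mean of $\ell$ on $W$ minus its weighted mean on $K\setminus W$. Choose $\mu_x$ and $\mu_y$ much larger than the other weights. The difference is then close to $\ell(y)-\ell(x)<0$, a contradiction. For this choice, $E_0$ omits a cover. ∎

**Lemma 5.** *Given a trap for $\eta$, there are rewards for which $\sigma$ is suboptimal, and a nonempty open set of initial logits from which PG with step sizes $\kappa\eta$ converges to the DL $\sigma$ for every $\kappa\in(0,1]$.*

**Proof.** *Rewards.* Form a new list: first the actions $x\ne v$ with $x\succ u$, then $v$, then $u$, then the rest. Keep the order of $\sigma$ within each group. Since $v\to u$ is a cover, all arcs point forward in this list. Choose rewards in $(0,1)$ that strictly decrease along it, except that $r_v=r_u$. Then raise $r_u$ by a small $\varepsilon\ge0$. For $\varepsilon>0$, $\sigma$ is suboptimal, because it chooses $v$ from a set containing $u$.

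*A potential.* For an arc $e=(i\to j)$, let $\omega_e>0$ be the probability that the available set contains $j$ and has first action $i$ under $\sigma$. Define

$$\Psi(b)=\sum_{e=(i\to j)\text{ tight}}\omega_e(r_i-r_j)e^{-\langle a_e,b\rangle}+\sum_{e\in E_0}\lambda_e\langle a_e,b\rangle.$$

By (T3), $\Psi$ depends only on the linearly independent coordinates $y_e=\langle a_e,b\rangle$, $e\in E_0$.

When $\varepsilon=0$, each $e\in E_0$ contributes a positive multiple of $e^{-y_e}$ plus $\lambda_ey_e$. The remaining terms are nonnegative and convex. So, in these coordinates, $\Psi$ has a minimizer with positive definite Hessian. By the implicit function theorem, a local minimizer with positive definite Hessian persists for small $\varepsilon>0$. Fix such an $\varepsilon$ and a corresponding point $b^*\in\mathbb R^K$.

On some ball of radius $R$ about $b^*$, the function $\Psi$ is strongly convex and smooth in the coordinates $y$. Hence $\langle\nabla\Psi(b),b-b^*\rangle=\Omega(\|\nabla\Psi(b)\|^2)$ there. Measure distances, including this radius, in the norm $\|x\|_*^2=\sum_ix_i^2/\eta_i$. Expanding the square shows that, throughout the ball and for all sufficiently small $\xi>0$,

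$$\|b-\xi H\nabla\Psi(b)-b^*\|_*\le\|b-b^*\|_*.\tag{7}$$

*Dynamics.* Let $\theta=c\log\tau+b$, with $b$ in the ball and $\tau$ large. Let $A\in\mathcal F$ have first action $i$. By (T1), $\pi_A(i)=1-O(1/\tau)$, and each other $j\in A$ has

$$\pi_A(j)=\tau^{-(c_i-c_j)}e^{b_j-b_i}(1+O(1/\tau)).$$

Only tight arcs contribute to (2) at order $1/\tau$. Using (T2), we obtain, for some $\delta\in(0,1]$,

$$H\nabla J(\theta)=\tau^{-1}\big(c-H\nabla\Psi(b)\big)+O(\tau^{-1-\delta}).$$

Put $\tau_t=\tau_0+\kappa t$ and $b^t=\theta^t-c\log\tau_t$. While $b^t$ is in the ball,

$$b^{t+1}=b^t-\frac\kappa{\tau_t}H\nabla\Psi(b^t)+O(\kappa\tau_t^{-1-\delta}),$$

with a constant independent of $\tau_0$, $\kappa$ and $b^0$. The error terms sum to $O(\tau_0^{-\delta})$. Take $\tau_0$ large enough that (7) applies and this sum is below $R/2$. Then every start with $\|b^0-b^*\|_*<R/2$ stays in the ball forever. So $\theta^t=c\log\tau_t+O(1)$, and the policy converges to $\sigma$. ∎

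Lemmas 3, 4 and 5 together prove Theorem 1(b).

Traps also occur with equal step sizes in natural settings. Suppose five actions are indexed by price, and a random budget makes the cheapest two, three, four or five available. Take $\sigma=(4,3,2,1,5)$, the cover $4\to5$, and $c=(-\frac32,-\frac12,\frac12,\frac32,0)$. Let $E_0$ be the path $4\to3\to2\to1$, with multipliers $\frac32,2,\frac32$. This is a trap for $H=I$, and the rewards of Lemma 5 increase with price. From an open set of starts, plain PG learns never to take the best action. By Theorem 1(a), independent availability with the same marginals causes no such failure.

## 6 Policy Gradient with a Common Step Size

We now examine plain PG more closely. The proofs for this section are in the appendix.

### 6.1 The Extent of Failure

Failure requires neither unequal step sizes nor a bad initialization, and sampling noise does not prevent it. With one state and $\gamma=0$, REINFORCE [13] draws $A$ and $k\sim\pi_A$, then adds $\eta r_k(\mathbf 1[j=k]-\pi_A(j))$ to $\theta_j$ for each $j\in A$.

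**Theorem 2.** *In the example of Section 2.2, suppose that*

$$\frac{(1-10\beta)r_4}{m-4}\le\frac{\beta\zeta}{40}.\tag{8}$$

*For every $\eta\in(0,1]$, plain PG started at $\theta^0=0$ has $\pi_{A_4}(4)\to0$ and $J(\theta^t)\to J^*-(1-10\beta)r_4$. REINFORCE started at $0$ has the same limits, with probability tending to 1 as $\eta\to0$.*

For $m=5$, condition (8) holds with rewards $(1,\frac34,\frac12,\frac14,0)$ and $\beta=40/401$.

For a near-total loss, take $\beta=\varepsilon/10$, $\zeta=\varepsilon/3$, $r_4=1-\varepsilon$ and $m\ge4+1200/\varepsilon^2$. Then $J^*>1-\varepsilon$, while plain PG has $J(\theta^t)\le\varepsilon$ for every $t$.

Five actions is the minimum, whatever the number of states.

**Theorem 3.** *If $m\le4$, plain PG satisfies $V^{\theta^t}\to V^*$ and $J^*-J(\theta^t)=O(1/t)$ in every SAS-MDP, from every initialization.*

### 6.2 The Rate of Convergence

Even when PG succeeds, it must learn a ranking rather than a single best action. We can quantify this cost exactly.

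Suppose each $\mathcal F_s$ is insertable with ground set $B$, and $Q^*(s,\cdot)$ has no ties. At each state, number the actions in decreasing order of $Q^*$, and let

$$k_s=\max_{A\in\mathcal F_s}\min A.$$

This is the worst rank that the optimal policy takes when it has a choice. Under PDA with an always-available action, $k_s$ is the rank of the best such action, capped at $m-1$. Let $c_s$ be the vector with entries $-\min\{i,k_s+1\}$, $i=1,\dots,m$, shifted to sum to zero.

**Theorem 4.** *Under these assumptions, for plain PG from any initialization, $\theta^t_s-c_s\log t$ converges at every state, and*

$$\lim_{t\to\infty}\eta t\,\big(J^*-J(\theta^t)\big)=\sum_{s\in S}\|c_s\|^2.$$

Rewards, transitions, discounting and availability probabilities affect this limit only through the integers $k_s$. A state without masks has $k_s=1$ and contributes $(m-1)/m$. A PDA state whose only guaranteed action is its worst has $k_s=m-1$ and contributes $(m^3-m)/12$.

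## 7 Concluding Remarks

Decision lists are optimal under every availability distribution, but whether gradient ascent finds them depends on which sets can occur. We have characterized the distributions for which it always does. Independence, which [4] uses to make backups tractable, turns out also to guarantee global convergence of policy gradient.

The failures can be avoided by changing the update. Adding $\eta Q^\theta(s,k)$ to each $\theta_{s,k}$ performs tabular natural policy gradient at every embedded state $(s,A)$ simultaneously. The global convergence theorem of [1] for that method therefore applies under any availability distribution.

Several questions remain. Our characterization quantifies over action-dependent step sizes. For plain PG, regularity is sufficient but, by Theorem 3, not necessary, and we do not know the exact condition. Our rates are also asymptotic. Mixing the example of Theorem 2 with a little full-support noise makes it regular but, by continuity, leaves an arbitrarily long plateau. It would be useful to have finite-time bounds under PDA, and an analogue of Theorem 1(a) for sampled gradients.

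## References

[1] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.

[2] C. Benedetti, N. Bergeron, and J. Machacek. Hypergraphic polytopes: Combinatorial properties and antipode. *Journal of Combinatorics*, 10, 2019.

[3] Y. Bengio, T. Metger, and K. Baum. Reward optimization favors undetected violations and motivated reasoning. arXiv:2612.04113, 2026. Appendix A.

[4] C. Boutilier, A. Cohen, A. Daniely, A. Hassidim, Y. Mansour, O. Meshi, M. Mladenov, and D. Schuurmans. Planning and learning with stochastic action sets. arXiv:1805.02363, 2018.

[5] Y. Chandak, G. Theocharous, B. Metevier, and P. Thomas. Reinforcement learning when all actions are not always available. *AAAI*, 2020.

[6] S. Huang and S. Ontañón. A closer look at invalid action masking in policy gradient algorithms. arXiv:2006.14171, 2020.

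[7] G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

[8] M. Q. Lin, J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári, and S. Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155, 2025.

[9] J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

[10] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[11] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, and D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.

[12] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

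[13] R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

[14] R. Zabounidis, R. Siegelmann, M. Qadri, W. Kim, S. Stepputtis, and K. Sycara. Overcoming valid action suppression in unmasked policy gradient algorithms. arXiv:2603.09090, 2026.

## A Proofs

### A.1 Proof of Theorem 2

Under both algorithms, the logits sum to zero and $\theta_5=\dots=\theta_m$. Put $X_l=\theta_1+\dots+\theta_l$ and $g_l=\theta_l-\theta_{l+1}$. Let $\nu=\beta\zeta\le1/30$, $(n_0,\dots,n_4)=(0,3,4,3,0)$, and $\varphi(x)=e^x/(1+e^x)^2$.

**Exact gradients.** By (3), $\Delta X_l=\eta y_l$, where $y_0=0$ and

$$y_l=\nu n_l\varphi(g_l)\quad(l=1,2,3),\qquad y_4=(1-10\beta)r_4\,\pi_{A_4}(4)(1-\pi_{A_4}(4)).$$

Thus $X_4\ge0$, and $\Delta g_l=\eta(2y_l-y_{l-1}-y_{l+1})$ for $l\le3$. We also have $\theta_4=(X_4-g_1-2g_2-3g_3)/4$ and $\theta_5=-X_4/(m-4)$. Therefore

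$$\pi_{A_4}(4)\le\frac1{m-4}\exp\Big(\tfrac54X_4-\tfrac32\min_{l\le3}g_l\Big).\tag{9}$$

Define $G^0=0$ and $\Delta G=\eta\nu e^{-G}/4$. We prove by induction that

$$g_l\ge G\quad(l=1,2,3),\qquad X_4\le\tfrac12(1-e^{-G/2}).\tag{10}$$

Both hold at time 0. Suppose they hold at time $t$. Then (8), (9) and $e^{5/8}<2$ give $y_4\le\nu e^{-3G/2}/20$.

The map $x\mapsto x+2\eta\nu n_l\varphi(x)$ is increasing, since $|\varphi'|\le1/4$. On $[0,\infty)$, the function $\varphi$ is decreasing and $\varphi(x)\ge e^{-x}/4$. As $2n_l-n_{l-1}-n_{l+1}=2$, we obtain

$$g_l^{t+1}\ge G+2\eta\nu\varphi(G)-\eta y_4\ge G+\eta\nu e^{-G}\big(\tfrac12-\tfrac1{20}\big)\ge G^{t+1}.$$

Since $\Delta G\le1/120$, we also have

$$\Delta X_4\le\tfrac15e^{-G/2}\Delta G\le\tfrac12\big(e^{-G^t/2}-e^{-G^{t+1}/2}\big).$$

This proves (10). Finally, $e^{G^t}\ge1+\eta\nu t/4$. So all three gaps diverge, and (9) gives $\pi_{A_4}(4)\to0$. The limiting policy is optimal on $A_1,A_2,A_3$ and earns zero on $A_4$.

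**REINFORCE.** Constants in this part are independent of $\eta$, and expectations of increments are conditional on the past. Drawing $A_l$ changes only $X_l$ among $X_1,\dots,X_4$. Direct calculation gives

$$|\Delta X_l|\le\eta,\qquad\mathbb E\,\Delta X_l=\eta y_l,\qquad\mathbb E(\Delta X_l)^2=O(\eta^2y_l),\qquad\Delta X_4\ge0.$$

Let $x_l=n_le^{-g_l}$ and $Y=x_1+x_2+x_3$. Consider the region $\mathcal R=\{Y\le Y_*,\ X_4\le1\}$, for a small constant $Y_*$. There $y_l=\nu x_l(1+O(Y))$ for $l\le3$, and $y_4=O(Y^{3/2})$ by (9). A Taylor expansion gives

$$\mathbb E\,\Delta Y=-\eta\nu\,x^\top\Gamma x+O(\eta Y^{5/2}+\eta^2Y^2),$$

where $\Gamma$ is the positive definite $3\times3$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$.

For small $Y_*$ and $\eta$, this drift is at most $-\Omega(\eta Y^2)$. By concavity, $\mathbb E\,\Delta\sqrt Y\le-\Omega(\eta Y^{3/2})$. Hence there is a constant $C$ such that, from any time $T$, the nonnegative process

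$$M^t=X_4^t-X_4^T+C\sqrt{Y^t}$$

has drift at most $-\eta Y^{3/2}$ until it leaves $\mathcal R$.

Suppose the process is in $\mathcal R$ at time $T$, with $X_4^T\le3/4$. Leaving $\mathcal R$ requires $M\ge\min\{1/4,C\sqrt{Y_*}\}$. By the maximal inequality for nonnegative supermartingales, this has conditional probability $O(\sqrt{Y^T})$. On the event of never leaving, the drift bound gives $\sum_t(Y^t)^{3/2}<\infty$ almost surely. Then $Y\to0$, and (9) yields the claimed limits.

It remains to reach such a point. Fix $\tau$ and let $T=\lceil\tau/\eta\rceil$. The gradient of $J$ is Lipschitz, and the accumulated sampling noise is a martingale with increments $O(\eta)$. By Gronwall's inequality, the expected distance between the sampled and exact iterates at time $T$ is $O_\tau(\sqrt\eta)$. By (10), the exact iterate has $X_4^T\le1/2$ and $Y^T\le10/(1+\nu\tau/4)$. Letting $\eta\to0$ and then $\tau\to\infty$ completes the proof. ∎

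### A.2 Proof of Theorem 3

Add never-available actions so that $m=4$. Fix a state, and shift its logits to sum to zero. By Lemma 2, it suffices to show that every $A\in\mathcal F_s$ is sorted.

By (4), actions of maximal logit in $A$ at equal or consecutive times both have probability $\Omega(1)$ at the earlier time. By Lemma 1, their level is eventually constant. So if $A$ is not sorted, some $u\in A$ has a higher level than this constant. Put

$$W=\{i:q_i\ge q_u\},\qquad W'=B\setminus W,\qquad x=\min_W\theta,\qquad y=\max_{W'}\theta.$$

Write $\theta(I)=\sum_{i\in I}\theta_i$ and $X=\theta(W)=-\theta(W')$.

For large $t$, we have $f_{ij}\ge0$ for all $i\in W$ and $j\in W'$. An action $v$ of maximal logit in $A$ lies in $W'$, and $w_{uv}=\Omega(e^{\theta_u-\theta_v})=\Omega(e^{x-y})$. Lemma 1 and (3) give

$$y-x\to\infty,\qquad\Delta X=\Omega(e^{x-y}).\tag{11}$$

In particular, $X$ is bounded below. Every pair satisfies $\eta|f_{ij}|\le w_{ij}\le e^{-|\theta_i-\theta_j|}$. Hence, for $I\subseteq W'$ and large $t$, (3) and (4) give

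$$\Delta e^{2\theta(I)}\le Ce^{2\theta(I)}\sum_{i\in I,\ j\in W'\setminus I}e^{\theta_j-\theta_i}\tag{12}$$

for a constant $C$. The same holds with $(-\theta,W)$ in place of $(\theta,W')$. These facts and (11) are symmetric under negating $\theta$ and exchanging $W$ with $W'$. We may therefore assume $|W|\le2$.

*Case $|W|=1$.* Let $\Lambda=\sum_Ie^{2\theta(I)}$, summed over the singletons and pairs in $W'$. By (12), the term of $\{i\}$ increases by at most $C\sum_{j\in W'\setminus\{i\}}e^{\theta_i+\theta_j}$. The term of $\{i,j\}$ increases by at most $Ce^{-X}(e^{\theta_i}+e^{\theta_j})$. Thus $\Delta\Lambda\le O(\sqrt\Lambda)$, and $e^y\le\sqrt\Lambda=O(t)$.

Here $X=x$, so (11) gives $\Delta e^{-x}\le-\Omega(e^{-y})\le-\Omega(1/t)$. This is impossible for a positive sequence.

*Case $|W|=2$.* Let $E_t=1+\sum_{t'<t}e^{-X^{t'}}$. Applying (12) and its mirror image to singletons shows that $e^{2y}$ and $e^{-2x}$ are $O(E_t)$. Hence $e^{y-x}=O(E_t)$ and $\Delta X=\Omega(1/E_t)$.

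Since $X$ is bounded below, $E_t=O(t)$. This gives $X\ge\delta\log t-O(1)$ for some $\delta\in(0,1)$, so $E_t=O(t^{1-\delta})$. In turn $X=\Omega(t^\delta)$, so $E_t=O(1)$. Then $y-x$ is bounded above, contradicting (11). ∎

### A.3 Proof of Theorem 4

Fix a state and write $k=k_s$ and $c=c_s$. Levels are distinct, so the pivot of Section 4.2 is eventually a fixed action $p$, with $U=\{1,\dots,p-1\}$ and $N=\{p+1,\dots,m\}$. For large $t$, the maximal logit in each $A\in\mathcal F_s$ is attained at $\min A\le p$. The pivot attains it in some member, so $p=k$.

For $j=2,\dots,m$, call $j^-=\min\{j-1,k\}$ the *parent* of $j$. Let $a_j$ be the vector of the arc $j^-\to j$, and put $g_j=\langle a_j,\theta\rangle$. By Section 4.2, $g_j\to\infty$. Let $\omega_j$ be the probability that $j\in A$ and $\min A=j^-$. Inserting $j^-,j$ into a member with minimum $k$ shows that $\omega_j>0$. The policy converges, so $d$ has a limit $d^*>0$. Define

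$$y_j=\eta d^*\omega_j(q_{j^-}-q_j)e^{-g_j}.$$

If $j\in A$ and $j\ne\min A$, then $\min A\le j^-$. In case of equality, $\pi_A(j)=(1+o(1))e^{-g_j}$. Otherwise $\pi_A(j)=o(e^{-g_j})$. With $\mathrm{gap}(s)$ as in Lemma 2, it follows that

$$\Delta\theta=\sum_jy_ja_j+o(\|y\|),\qquad\eta\,d\,\mathrm{gap}(s)=(1+o(1))\sum_jy_j.\tag{13}$$

The parent arcs form a spanning tree. So the $a_j$ are a basis of the zero-sum vectors, and their Gram matrix $\Gamma$ is positive definite. Write $c=\sum_j\lambda_ja_j$. Then $\lambda_j=-\sum_{i\ge j}c_i$ for $j\le k$, and $\lambda_j=-c_j$ for $j>k$. All of these are positive. Since $\langle a_j,c\rangle=1$, we have $\Gamma\lambda=\mathbf 1$ and $\sum_j\lambda_j=\|c\|^2$.

Put $x=ty$. By (13), with logarithms taken coordinatewise,

$$\Delta\log x=\frac1t\Big(-\Gamma(x-\lambda)+o(1+\|x\|)\Big).$$

These increments tend to zero, because $y\to0$. Consider

$$\Lambda(x)=\sum_j\big(x_j-\lambda_j-\lambda_j\log(x_j/\lambda_j)\big).$$

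This function is nonnegative, vanishes only at $\lambda$, and has compact sublevel sets in the positive orthant. Expanding in $\log x$ gives

$$\Delta\Lambda=\frac1t\Big(-(x-\lambda)^\top\Gamma(x-\lambda)+o(1+\|x\|^2)\Big).$$

The second-order term is $O((1+\|x\|)^3/t^2)$, and it is absorbed in the error because $\|x\|/t\to0$.

Fix $\varepsilon>0$. For large $t$, we have $\Delta\Lambda\le-\Omega(1/t)$ whenever $\Lambda\ge\varepsilon$, and $|\Delta\Lambda|=O(1/t)$ otherwise. The harmonic series diverges, so $\limsup\Lambda\le\varepsilon$. Hence $ty\to\lambda$.

Each $g_j-\log t$ therefore converges. Since the logits have a constant sum, $\theta-c\log t$ converges too. Finally, (13) gives $\eta t\,d\,\mathrm{gap}(s)\to\|c\|^2$, and summing over states proves the theorem. ∎
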